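# FUNCTIONAL CONSTRAINTS WITH k PEAKS: A $k^{3/2}$ LAW FOR THE ACTIVE GRADIENTS AND A DERIVATIVE-FREE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\phi(z,\omega)$ have an $L$-Lipschitz gradient in $z$ and, for every $z$, at most $k$ left local maximizers in the scalar $\omega$. We show that for $M\ge256k$ the worst-case distance of the $\varepsilon$-active gradients from the best $M$-dimensional subspace is of exact order $\sqrt{L\varepsilon}\,\max\{k^{3/2}/M,\ k^{3/4}/M^{1/2}\}$. When $\phi$ is convex in $z$, this yields a randomized algorithm which uses only exact values of $\max_\omega\phi$ and which, for fixed $k$, attains the rate of smooth convex optimization up to logarithmic factors. For deterministic methods in high dimension that use gradients at approximate maximizers, we determine the dependence on $k$ as well, up to a logarithm, when the required accuracy is moderate.

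## I. Introduction

Trahan and Polak [1], following [2,3], consider design problems of the form

$$\min\{f^0(z)\mid g^j(z)\le0,\ j=1,\dots,p;\ \ f^j(z)\le0,\ j=1,\dots,m\},\tag{1}$$

where $z\in\mathbb R^n$ and each $f^j$ is the maximum of a response $\phi^j(z,\cdot)$ over an interval. Their algorithm alternates two procedures. The first, local variations, sees only the maxima $f^j(z)$. The second, a spacer step, stores the responses and forms difference quotients at their $\varepsilon$-active *left local maximizers*. All other $\varepsilon$-active indices are discarded. The left local maximizers are assumed to be finite in number, so that the search direction solves a finite program.

We ask what else this number controls. Suppose that it never exceeds $k$. What follows for the gradients at the discarded indices? And does the bound help a procedure that sees only the maxima?

One might expect nothing to follow. The bound concerns values rather than gradients, and we assume no smoothness in $\omega$. Even $k=1$ permits infinitely many kinks: take $\phi(z,\omega)=\omega z_1-b(\omega)$ with a suitable convex $b$.

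Nevertheless, the first question has a sharp answer, which needs no convexity. If the gradients are $L$-Lipschitz in $z$, their natural scale is $\sqrt{L\varepsilon}$, since a gradient of this size changes a value by $\varepsilon$ over the distance on which linearizations are $\varepsilon$-accurate. Theorem 1 shows that, at this scale, the $\varepsilon$-active gradients occupy $O(k^{3/2})$ dimensions, whatever $n$ is. The exponent $3/2$ cannot be lowered.

We answer the second question for convex problems. Suppose that a solution lies within distance $R$ of the starting point, and let $Q=(LR^2/\varepsilon)^{1/2}\ge1$. Up to logarithmic factors, accuracy $\varepsilon$ is reached with

$$kQ^{2/3}+k^{3/4}Q\tag{2}$$

gradient evaluations, or with an expected $n$ times as many exact function values (Theorem 3 and Corollary 1). The size of the gradients enters only through the logarithms. For $Q\le k^{3/4}$ the inner maximization need only be accurate to $\varepsilon/4$. With such maximizers and large $n$, every deterministic method needs order $kQ^{2/3}$ gradient evaluations (Theorem 4).

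Without a bound on $k$, order $\varepsilon^{-2}$ gradient evaluations are needed in high dimension, even if $\phi$ is affine in $z$ [4]. Local reduction methods [5] recover smoothness, but only near points whose maximizers are nondegenerate. The closest complexity results are those of Zhang and Sra [6] and Lin and Zhang [7], who obtain smooth rates for functions made of finitely many unknown smooth pieces. The bound in [7], under quadratic growth, is accelerated and is linear in the number of pieces. Our $k$ does not bound the number of pieces. Both classes contain the maxima of $k$ smooth functions, and neither contains the other.

For affine families, the passage from few sign changes to low dimension is classical in the theory of Tchebycheff systems [8]. The splitting of the space into nonsmooth and smooth directions is the theme of $\mathcal{VU}$-theory [9]. The sources of the algorithmic tools are given where they are used.

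## II. Definitions and Assumptions

Let $\Omega\subset\mathbb R$ be a finite union of compact intervals, some of which may be single points, and let

$$f(z)\triangleq\max_{\omega\in\Omega}\phi(z,\omega).\tag{3}$$

The maximum of the functions in (1) has this form: place the $m$ intervals side by side and give each remaining function an isolated index. We write $\nabla$ for $\nabla_z$, and $B(y,R)$ for a closed Euclidean ball.

As in [1], $\bar\omega$ is a *left local maximizer* of $\phi(z,\cdot)$ if, for all $\omega\in\Omega$ sufficiently near $\bar\omega$, we have $\phi(z,\omega)<\phi(z,\bar\omega)$ when $\omega<\bar\omega$, and $\phi(z,\omega)\le\phi(z,\bar\omega)$ when $\omega>\bar\omega$.

**Assumption 1.** $\phi$ and $\nabla\phi$ are continuous, and for some $L>0$ every $\nabla\phi(\cdot,\omega)$ is $L$-Lipschitz. □

**Assumption 2.** For every $z\in\mathbb R^n$, $\phi(z,\cdot)$ has at most $k$ left local maximizers. □

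Assumption 2 is stronger than the corresponding hypothesis in [1], since it is uniform and also counts inactive maximizers. On the other hand, we do not require the set of global maximizers to be finite.

An index $\omega$ is *$\varepsilon$-active* at $z$ if

$$\Delta(z,\omega)\triangleq f(z)-\phi(z,\omega)\le\varepsilon .$$

We measure the $\varepsilon$-active gradients by their Kolmogorov widths

$$w_M(z,\varepsilon)\triangleq\min_{\dim V\le M}\ \max_{\Delta(z,\omega)\le\varepsilon}\operatorname{dist}(\nabla\phi(z,\omega),V),\tag{4}$$

where $V$ ranges over linear subspaces. No bound on (4) is possible for $M<k$, because $k$ isolated indices can carry arbitrary gradients.

## III. The Active Gradients

Assumptions 1 and 2 are in force throughout this section. A *peak* of a finite sequence is a position whose entry is strictly larger than each of its neighbours.

**Lemma 1.** Let $\omega_1<\dots<\omega_M$ be points of $\Omega$, and let $y_i=\phi(z,\omega_i)$. Then $(y_i)$ has at most $k$ peaks, and

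$$\sum_i|y_{i+1}-y_i|\le2k\,(\max_iy_i-\min_iy_i).\tag{5}$$

*Proof.* Put $\omega_0=-\infty$ and $\omega_{M+1}=\infty$. If $i$ is a peak, the leftmost maximizer of $\phi(z,\cdot)$ on $\Omega\cap[\omega_{i-1},\omega_{i+1}]$ lies in $(\omega_{i-1},\omega_{i+1})$ and is a left local maximizer. These open intervals are disjoint for distinct peaks, which proves the first claim.

For (5), delete consecutive repetitions. Each maximal monotone run of the remaining sequence has a peak at one end, so there are at most $2k$ runs. □

The next lemma is the usual maximal volume argument.

**Lemma 2.** Let $A\subset\mathbb R^n$ be compact, and let $M\ge1$, $\gamma>0$. Either all of $A$ lies within $\gamma$ of a subspace of dimension less than $M$, or there are $a_1,\dots,a_M\in A$ and $u_1,\dots,u_M\in\mathbb R^n$ with $\langle a_i,u_j\rangle=\delta_{ij}$ and $\|u_j\|<1/\gamma$.

*Proof.* We may assume that $A$ spans at least $M$ dimensions. Choose $a_1,\dots,a_{M-1}\in A$ spanning a parallelepiped of maximal volume. If the first alternative fails, some $a_M\in A$ is farther than $\gamma$ from their span.

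The distance of $a_j$ from the span of the other $M-1$ vectors is the volume spanned by all $M$, divided by the volume spanned by those others. By maximality, it exceeds $\gamma$ for every $j$. These distances are the reciprocals of the norms of the dual basis $(u_j)$. □

We now state the main structural result.

**Theorem 1.** Let $\nu=k^{3/2}/M$ and $\varepsilon>0$.

(a) If $M\ge256k$, then for every $z$,
$$w_M(z,\varepsilon)\le1500\sqrt{L\varepsilon}\,\max\{\nu,\sqrt\nu\}.\tag{6}$$

(b) For all $M\ge k\ge1$ and $L,\varepsilon>0$, there are an $n$ and a $\phi$, convex in $z$ and satisfying Assumptions 1 and 2 with $\Omega$ an interval, such that
$$w_M(0,\varepsilon)\ge\tfrac1{50}\sqrt{L\varepsilon}\,\max\{\nu,\sqrt\nu\}.\tag{7}$$

*Proof.* Part (b) is proved in Appendix A. For (a), let $\gamma$ be the right side of (6), and suppose that (6) fails. Lemma 2 gives $\varepsilon$-active indices $\omega_1<\dots<\omega_M$ and vectors $u_j$ with
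$$\langle\nabla\phi(z,\omega_i),u_j\rangle=\delta_{ij},\qquad\|u_j\|<1/\gamma .$$
We shall show that a sparse random perturbation of $z$ creates too many peaks. Put
$$t=256k\varepsilon/M\le\varepsilon,\qquad\rho=\sqrt{32k}\;t/\gamma\le1449\,\nu\varepsilon/\gamma .$$
The choice of $\gamma$ gives
$$L\rho^2\le\varepsilon,\qquad L\rho\le\gamma/5,\qquad t/\gamma\le\rho/5.\tag{8}$$

Let $X_1,\dots,X_M$ be independent, equal to $1$ and to $-1$ with probability $4k/M$ each, and equal to $0$ otherwise. Set $h=t\sum_iX_iu_i$. Then $E\|h\|^2\le\rho^2/4$, so $\|h\|\le\rho$ with probability at least $3/4$.

Write $y_i(v)=\phi(z+v,\omega_i)$. For $1<i<M$, call $i$ *level at $v$* if
$$\|v\|\le\rho\quad\text{and}\quad|y_i(v)-y_{i\pm1}(v)|\le t/2 .$$

If $\|h\|\le\rho$, then $|y_i(h)-y_i(0)-tX_i|\le L\rho^2/2\le\varepsilon/2$. Hence the numbers $y_i(h)$ lie in an interval of length $4\varepsilon$. By (5), at most $16k\varepsilon/t=M/16$ consecutive differences exceed $t/2$ in absolute value. So at least $7M/8-2$ positions are level at $h$.

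Let $h^i=h-tX_iu_i$. It equals $h$ when $X_i=0$, and the expected number of nonzero $X_i$ is $8k$. Therefore
$$\sum_iP(i\text{ is level at }h^i)\ge\tfrac34\left(\tfrac78M-2\right)-8k\ge M/2.\tag{9}$$

Now suppose that $i$ is level at $h^i$ and that $X_i=1$. Integrating the gradient from $h^i$ to $h=h^i+tu_i$ and using (8), we obtain, for every $j$,
$$|y_j(h)-y_j(h^i)-t\delta_{ij}|\le L\left(\rho+\frac t\gamma\right)\frac t\gamma<\frac t4 .$$
Thus $i$ is a peak of $(y_j(h))$. Since $X_i$ is independent of $h^i$, (9) shows that the expected number of peaks is at least $(4k/M)(M/2)=2k$. This contradicts Lemma 1. □

In particular, the least $M$ which guarantees $w_M(z,\varepsilon)\le\sqrt{L\varepsilon}$ is of exact order $k^{3/2}$.

To control $f$ we must also account for indices far below the maximum.

**Lemma 3.** For every $z$ and $\varepsilon>0$ there is a subspace $V$, with $\dim V\le4k$, such that
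$$\operatorname{dist}(\nabla\phi(z,\omega),V)\le\sqrt{3kL/\varepsilon}\,\big(\varepsilon+\Delta(z,\omega)\big)\qquad\forall\omega\in\Omega.\tag{10}$$

*Proof.* Apply Lemma 2 to the vectors $\nabla\phi(z,\omega)/(\varepsilon+\Delta(z,\omega))$, with $M=4k+1$ and $\gamma=\sqrt{3kL/\varepsilon}$. Suppose that the second alternative holds, and number the corresponding indices increasingly.

For some choice of signs, $h=\sum_{i\text{ odd}}\pm u_i$ satisfies $\|h\|^2\le\sum_{i\text{ odd}}\|u_i\|^2<\varepsilon/L$. Replacing $h$ by $-h$ if necessary, at least $k+1$ of the $2k+1$ signs are positive. At these positions $\phi(z+h,\omega_i)>f(z)+\varepsilon/2$, while at the even positions $\phi(z+h,\omega_i)<f(z)+\varepsilon/2$. This gives $k+1$ peaks, contrary to Lemma 1. □

We say that $f$ is *$(d,L')$-flat* if for every $z$ and $\delta>0$ there is a subspace $V$, with $\dim V\le d$, such that

$$f(z+h)\le f(z)+\delta\qquad\text{whenever } h\perp V\text{ and }L'\|h\|^2\le\delta.\tag{11}$$

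**Theorem 2.** For every $\lambda\in[1,k]$, $f$ is $(d,L')$-flat with
$$d=1400\,k^{3/2}\lambda^{-1/2},\qquad L'=2\cdot10^7\lambda L.\tag{12}$$

*Proof.* Fix $z$ and $\delta$. Put $\varepsilon_j=2^{j-1}\delta$, $\beta=\sqrt{\lambda L/\varepsilon_0}$ and $J=\lceil\log_2(k/\lambda)\rceil$. For $0\le j\le J$ let
$$M_j=\lceil400k^{3/2}(2^j\lambda)^{-1/2}\rceil .$$
Since $1\le2^j\lambda\le2k$, we have $M_j\ge256k$, and (6) gives $w_{M_j}(z,\varepsilon_j)\le1500\beta\varepsilon_j$. Let $V$ be the sum of subspaces attaining these widths and of the subspace given by Lemma 3 for $\varepsilon_J$. Summing a geometric series gives $\dim V\le d$.

Write $\Delta=\Delta(z,\omega)$. We claim that
$$\operatorname{dist}(\nabla\phi(z,\omega),V)\le3000\beta(\varepsilon_0+\Delta).$$
If $\Delta\le\varepsilon_J$, this holds because the least $j$ with $\Delta\le\varepsilon_j$ satisfies $\varepsilon_j\le2(\varepsilon_0+\Delta)$. If $\Delta>\varepsilon_J$, it follows from (10), because $\varepsilon_J\ge k\varepsilon_0/\lambda$.

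For $h$ as in (11) we have $3000\beta\|h\|\le1$. Hence
$$\phi(z+h,\omega)\le f(z)-\Delta+(\varepsilon_0+\Delta)+L\|h\|^2/2\le f(z)+\delta.\qquad\square$$

## IV. An Algorithm Model

We now seek a point with $f(x)\le\varepsilon$, or a proof that $f>0$ on a given ball $B(y,R)$. We add the following hypothesis.

**Assumption 3.** Every $\phi(\cdot,\omega)$ is convex, $\|\nabla\phi\|\le G$ on $B(y,3R)\times\Omega$, and $0<\varepsilon\le\min\{LR^2,GR\}$. □

A *$\kappa$-cut* at $x\in B(y,2R)$ is an affine function $\ell$ such that
$$\ell\le f\text{ on }B(y,3R),\qquad\ell(x)\ge f(x)-\kappa,\qquad\|\nabla\ell\|\le2G.\tag{13}$$
For example, the linearization of $\phi(\cdot,\omega)$ at $x$ is a $\kappa$-cut whenever $\omega$ is $\kappa$-active at $x$.

The model below is the center of gravity method [10,11] with a Gaussian weight. Log-concave weights were used in this way for learning in [12]. The averaging in step 3 is that of accelerated level methods [13], with the weight held fixed during an inner loop as in [7].

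**Algorithm Model**

*Data:* $y,R,G,\varepsilon$; $d\ge1$, $L'>0$; an integer $T$ with $1\le T\le2L'R^2/\varepsilon$.

*Step 0:* Set $K=\mathbb R^n$, $N=0$, $j=1$, $x_0=y$, and
$$s=\frac1{12}\sqrt{\frac{T\varepsilon}{L'}},\qquad\kappa=\frac{\varepsilon}{2(T+1)},\qquad N_0=\frac{180L'R^2}{T\varepsilon}+3dT\log\frac{6dGR}{\varepsilon}.$$
Let $\mu$ be the Gaussian measure with mean $y$ and covariance $s^2I$.

*Step 1:* Compute the center of gravity $u$ of the restriction of $\mu$ to $K$.

*Step 2:* If $\|u-y\|>2R$, set $g=u-y$ and go to step 5.

*Step 3:* Set $\alpha_j=2/(j+1)$ and $x=(1-\alpha_j)x_{j-1}+\alpha_ju$. Compute a $\kappa$-cut $\ell$ at $x$. If $\ell(x)>T\varepsilon/j-\kappa$, set $g=\nabla\ell$ and go to step 5.

*Step 4:* Set $x_j=x$. If $j=T$, return $x_T$ and stop; else, set $j=j+1$ and go to step 1.

*Step 5:* Set $N=N+1$. If $g=0$ or $N>N_0$, report that $f>0$ on $B(y,R)$ and stop; else, replace $K$ by $K\cap\{v\mid\langle g,v-u\rangle\le0\}$ and go to step 1. □

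We shall use two published facts.

**(F1)** For a log-concave probability density, each half-space whose boundary passes through the center of gravity has mass between $1/e$ and $1-1/e$ [14].

**(F2)** For a standard Gaussian vector $\xi$, vectors $v_i$ and numbers $t_i>0$,
$$P\big(|\langle v_i,\xi\rangle|\le t_i\ \ \forall i\big)\ge\prod_iP\big(|\langle v_i,\xi\rangle|\le t_i\big).$$
This is Šidák's inequality [15].

**Lemma 4.** Suppose that Assumptions 1 and 3 hold and that $f$ is $(d,L')$-flat. Then the Algorithm Model computes at most $N_0+T+1$ cuts. It either returns a point with $f(x_T)\le\varepsilon$ or makes a correct report in step 5.

*Proof.* The count is immediate. By induction, every $x_j$ lies in $B(y,2R)$, and $f(x_j)\le T\varepsilon/j$ by (13). It remains to show that no report is made if $f(z^*)\le0$ for some $z^*\in B(y,R)$. Note that $s\le R/8$.

For each stage $j$ that is reached, put
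$$z_j=(1-\alpha_j)x_{j-1}+\alpha_jz^*,\qquad\delta_j=\frac{T\varepsilon}{j(j+1)} .$$
By convexity, $f(z_j)\le T\varepsilon/(j+1)$. For $j=1$ this holds because $z_1=z^*$. Let $V_j$ be the subspace given by (11) at $z_j$ for $\delta=\delta_j/2$.

Consider a visit to step 5 during stage $j$, and put $\sigma=\langle g,u-z^*\rangle$. We claim that $\sigma>0$, and that $a=sg/\sigma$ satisfies
$$\|a\|\le\Lambda\triangleq GR/\varepsilon,\qquad\operatorname{dist}(a,V_j)\le1/4.\tag{14}$$

*Case 1.* $g$ comes from step 2. Then $\sigma\ge\|g\|(\|g\|-R)\ge R\|g\|>0$. Hence $\|a\|\le1/8$, and (14) holds.

*Case 2.* $g$ comes from step 3. Since $\kappa\le\delta_j/2$,
$$\alpha_j\sigma=\ell(x)-\ell(z_j)\ge\delta_j/2+f(z_j)-\ell(z_j).\tag{15}$$
Hence $\sigma\ge\delta_j/(2\alpha_j)\ge\varepsilon/4$, and $\|a\|\le8Gs/\varepsilon\le\Lambda$.

Let $\rho_j=\sqrt{\delta_j/(2L')}$, which is at most $R$. For $h\perp V_j$ with $\|h\|\le\rho_j$, we have $\ell(z_j+h)\le f(z_j+h)\le f(z_j)+\delta_j/2$. Maximizing over $h$ and using (15), we obtain $\rho_j\operatorname{dist}(g,V_j)\le\alpha_j\sigma$. Since $\rho_j/\alpha_j\ge\sqrt{T\varepsilon/(8L')}\ge4s$, the claim follows.

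In particular, $g\ne0$. Let $K_N$ be the intersection of the half-spaces $\{v\mid\langle g,v-u\rangle\le0\}$ belonging to the first $N$ visits to step 5. By (F1),
$$\mu(K_N)\le(1-1/e)^N\le e^{-0.45N}.\tag{16}$$

For each of these visits write $a=a'+a''$, where $a'$ is the orthogonal projection of $a$ onto the corresponding $V_j$. Fix an orthonormal basis in each $V_j$. Let $\Sigma$ be the set of all $\xi$ such that

- $|\langle v,\xi\rangle|\le1/(2\sqrt d\,\Lambda)$ for each of the at most $dT$ basis vectors $v$;
- $|\langle a'',\xi\rangle|\le1/2$ for each of the $N$ vectors $a''$.

By (14), $\langle a,\xi\rangle\le1$ on $\Sigma$ for every $a$. This says that $z^*+s\Sigma\subset K_N$.

A standard normal variable lies in $[-t,t]$ with probability at least $t/3$ when $t\le1$, and in $[-2,2]$ with probability at least $e^{-0.05}$. Also, translating a symmetric set by a vector $b$ multiplies its standard Gaussian measure by at least $e^{-\|b\|^2/2}$. Hence (F2) gives
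$$\mu(K_N)\ge e^{-R^2/(2s^2)}\,(6\sqrt d\,\Lambda)^{-dT}\,e^{-0.05N}.\tag{17}$$
Comparing (16) and (17), we conclude that $N\le N_0$. Thus no report is made. □

## V. The Algorithm

Cuts can be computed from the values of $f$ at a point and its $2n$ coordinate neighbours, which is the information gathered by local variations. Differencing a convex function at a random point is an idea from [16]. The acceptance test below is the truncation error estimate of Curtis and Reid [17], which is used heuristically in [1]. For convex $f$ it is a rigorous bound. We denote the coordinate vectors by $e_i$.

**Subprocedure 1.**

*Input:* $x\in B(y,2R)$, $\kappa\in(0,\varepsilon/4]$. *Output:* an affine function $\ell$.

*Step 0:* Set $b=\kappa/(4G\sqrt n)$, $\eta=\kappa/(24R)$, $\tau=\eta b/(2nG)$.

*Step 1:* Draw $x'$ uniformly from $x+[-b,b]^n$. For $i=1,\dots,n$, compute
$$p_i^+=\frac{f(x'+\tau e_i)-f(x')}\tau,\qquad p_i^-=\frac{f(x')-f(x'-\tau e_i)}\tau .$$

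*Step 2:* If $\sum_i(p_i^+-p_i^-)>\eta$, go to step 1; else, return
$$\ell(z)=f(x')+\langle p^+,z-x'\rangle-6R\eta.\qquad\square$$

**Lemma 5.** Under Assumptions 1 and 3, Subprocedure 1 returns a $\kappa$-cut at $x$. The expected number of evaluations of $f$ is at most $4n+2$.

*Proof.* All the points involved are interior to $B(y,3R)$, where $f$ is $G$-Lipschitz. A subgradient $g$ of $f$ at $x'$ satisfies $p_i^-\le g_i\le p_i^+$. So, on return, $\|p^+-g\|\le\eta\le G$. It follows that $\|p^+\|\le2G$, that $\ell\le f$ on $B(y,3R)$, and that
$$\ell(x)\ge f(x)-2G\|x-x'\|-12R\eta\ge f(x)-\kappa .$$

As a function of $x_i'$, with the other coordinates fixed, $p_i^-$ is the translate of $p_i^+$ by $\tau$, and $|p_i^+|\le G$. Hence the mean of $p_i^+-p_i^-$ over an interval of length $2b$ is at most $G\tau/b$. The nonnegative sum in step 2 therefore has mean at most $\eta/2$, and each trial is accepted with probability at least $1/2$. □

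**The Algorithm**

*Data:* $y,R,G,L,k,\varepsilon$.

*Step 1:* Set $Q=(LR^2/\varepsilon)^{1/2}$, $\lambda=\max\{1,kQ^{-4/3}\}$ and $T=\lceil Q/k^{3/4}\rceil$. Define $d$ and $L'$ by (12).

*Step 2:* Run the Algorithm Model. Compute each cut either by Subprocedure 1 or from a $\kappa$-active index. □

**Theorem 3.** Under Assumptions 1, 2 and 3, the algorithm either returns a point with $f(x)\le\varepsilon$ or reports correctly that $f>0$ on $B(y,R)$. It uses $O(N^*)$ cuts, where
$$N^*=\big(kQ^{2/3}+k^{3/4}Q\big)\log(2kGR/\varepsilon),\tag{18}$$
and the implied constant is absolute. Thus either of the following suffices:

(i) an expected $O(nN^*)$ exact values of $f$;

(ii) $O(N^*)$ evaluations of $\phi$ and $\nabla\phi$ at $\kappa$-active indices, where $\kappa=\varepsilon/4$ if $Q\le k^{3/4}$, and $\kappa=\varepsilon k^{3/4}/(6Q)$ otherwise.

*Proof.* We have $1\le\lambda\le k$ and $T\le2Q\le2L'R^2/\varepsilon$. By Theorem 2, Lemma 4 applies.

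If $Q\le k^{3/4}$, then $T=1$, and both $d$ and $L'R^2/\varepsilon$ are $O(kQ^{2/3})$.

If $Q>k^{3/4}$, then $\lambda=1$ and $T+1\le3Q/k^{3/4}$. Both $dT$ and $L'R^2/(T\varepsilon)$ are $O(k^{3/4}Q)$.

This gives (18) and (ii). Part (i) follows from Lemma 5. □

Let $\psi$ denote the maximum of the constraint functions in (1).

**Corollary 1.** Suppose that $f^0$, the $g^j$ and the $\phi^j$ satisfy Assumptions 1 and 3, and that for every $z$ the responses $\phi^j(z,\cdot)$ have at most $k-p-1$ left local maximizers in total. Suppose also that (1) has a solution in $B(y,R)$, with value $f^*$. Then a point with
$$f^0(x)\le f^*+\varepsilon,\qquad\psi(x)\le\varepsilon$$
can be found with an expected $O(nN^*\log(2GR/\varepsilon))$ exact evaluations of $f^0$ and $\psi$.

*Proof.* Apply Theorem 3, with accuracy $\varepsilon/2$, to $\max\{f^0-t,\psi\}$. The run either proves that $t<f^*$ or returns a point with $f^0\le t+\varepsilon/2$ and $\psi\le\varepsilon/2$.

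Bisect on $t$, starting from $[f^0(y)-GR,\ f^0(y)+GR]$. The lower endpoint always remains at most $f^*$, and the upper endpoint always has a returned point. Stop when the interval has length at most $\varepsilon/2$. □

Even for a single smooth convex function, order $nQ$ exact values are necessary when $LR^2/n^2\le\varepsilon\le LR^2/32$ [18]. In that range, and for fixed $k$, Corollary 1 is therefore optimal up to its logarithmic factors.

## VI. A Lower Bound

The factor $kQ^{2/3}$ in (18) is a property of the problem class. The proof of the following theorem is contained in Appendix A.

**Theorem 4.** Let $1\le Q\le k^{3/4}$ and $n\ge2k^{3/2}$. Consider a deterministic method which, on querying a point $x$, receives $\omega$, $\phi(x,\omega)$ and $\nabla\phi(x,\omega)$ for some $(\varepsilon/4)$-active $\omega$. Suppose that it makes fewer than $kQ^{2/3}/264$ queries.

Then there are a problem and admissible replies for which its output satisfies $f(x)>\varepsilon$, although $f\le0$ somewhere in $B(y,R)$. The problem satisfies Assumptions 1, 2 and 3, with $\Omega$ an interval and $GR/\varepsilon\le5k^{3/2}$. □

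On this class of problems, Theorems 3(ii) and 4 differ by a factor $O(\log2k)$.

They also show that, with these replies, $k$ peaks are harder than $k$ smooth pieces. A maximum of $k$ convex functions with $L$-Lipschitz gradients is $(k,L)$-flat, as one sees by taking $V$ to be the span of the $k$ gradients. At $Q=\sqrt k$, Lemma 4 with $T=1$ solves such a problem with $O(k\log(2kGR/\varepsilon))$ queries. A problem with $k$ peaks can require order $k^{4/3}$.

## VII. Conclusions

A uniform bound on the number of left local maximizers does more than make the direction finding problem finite. It confines the $\varepsilon$-active gradients, up to an error $\sqrt{L\varepsilon}$, to order $k^{3/2}$ dimensions. For convex problems it gives the smooth rate, up to logarithms and a power of $k$, to a method that sees neither the responses nor their maximizers.

Our bounds count evaluations only. The centers of gravity are integrals in at most $N_0$ dimensions, and we have not counted their cost. The derivative-free version assumes exact function values. Finally, we have not determined the best dependence on $k$ when the maximizers are exact, or when $Q$ is much larger than $k^{3/4}$.

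## Appendix A

Both constructions use the following sequence. Given integers $q,r\ge1$, let $c_1,\dots,c_{2qr+1}$ go from $0$ up to $1$ and back down to $0$, in steps of size $1/q$, a total of $r$ times.

We define $\phi(z,\omega)$ at integer $\omega$ and interpolate linearly in $\omega$. This preserves convexity in $z$ and Assumption 1. The maximum is attained at an integer, and every left local maximizer is an integer.

**Proposition 1.** Let $y_i=Wc_i+b_i$ with $W>0$. Let $E$ be the number of positions $i$ with $|b_{i+1}-b_i|\ge W/q$. Then the interpolant of $(y_i)$ has at most $r+2E$ left local maximizers.

*Proof.* At most $2E$ nodes belong to an exceptional pair $(i,i+1)$. At any other node, the adjacent differences of $y$ have the same nonzero signs as those of $c$. Such a node is a left local maximizer only if $c_i=1$. □

**Proof of Theorem 1(b).** Replacing $\phi$ by $\varepsilon\phi(z\sqrt{L/(15\varepsilon)},\omega)$, it suffices to treat $L=15$ and $\varepsilon=1$. Take
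$$r=\lceil k/2\rceil,\qquad q=\lceil2M/k\rceil\le3M/k,\qquad n=2qr+1>2M,$$
$$\gamma=\max\left\{\left(\frac k{8q^2}\right)^{1/2},\left(\frac k{4q^2}\right)^{1/4}\right\}\ge\frac19\max\{\nu,\sqrt\nu\}.$$
For $i=1,\dots,n$ define
$$\phi(z,i)=b_i(z)+c_iW(z)+\tfrac72\|z\|^2,\tag{A1}$$
where
$$b_i(z)=\frac{\gamma z_i}{1+\|z\|^2/\gamma^2},\qquad W(z)=1+\tfrac12\|z\|^2 .$$

With $x=z/\gamma$, the Hessian of $b_i$ has norm at most
$$\frac{6\|x\|}{(1+\|x\|^2)^2}+\frac{8\|x\|^3}{(1+\|x\|^2)^3}\le7 .$$
Hence each $\phi(\cdot,i)$ is convex and has a $15$-Lipschitz gradient.

Since $W\ge1$ and $W^2\ge2\|z\|^2$,
$$\sum_i(b_{i+1}-b_i)^2\le\frac{4\gamma^2\|z\|^2}{(1+\|z\|^2/\gamma^2)^2}\le W^2\min\{2\gamma^2,\gamma^4\}.$$
Consequently $E\le q^2\min\{2\gamma^2,\gamma^4\}\le k/4$. The last term of (A1) does not depend on $i$. By Proposition 1, there are at most $\lceil k/2\rceil+2\lfloor k/4\rfloor\le k$ left local maximizers.

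At $z=0$ every index is $1$-active, and $\nabla\phi(0,i)=\gamma e_i$. If $\dim V\le M$, then $\sum_i\operatorname{dist}(e_i,V)^2\ge n-M>n/2$. Hence $w_M(0,1)\ge\gamma/\sqrt2$. Since $9\sqrt{30}<50$, this proves (7). □

**Proof of Theorem 4.** Take $y=0$. In each of the two cases below we choose an integer $M$ with $kQ^{2/3}/264\le M\le k^{3/2}$. Given orthonormal vectors $v_1,\dots,v_M$, put
$$\gamma=\frac{2\varepsilon\sqrt M}R,\qquad z^*=\frac R{\sqrt M}\sum_iv_i .$$
Then $\|z^*\|=R$ and $\gamma\langle z^*,v_i\rangle=2\varepsilon$.

We use a resisting oracle, as in [4]. Let $x_1,\dots,x_{M-1}$ be the queries, padded if necessary, and let $x_M$ be the output. Once $x_j$ is known, choose $v_j$ orthogonal to $x_1,\dots,x_j$ and to $v_1,\dots,v_{j-1}$. This is possible because $n\ge2M$. Thus
$$\langle x_j,v_i\rangle=0\qquad\forall i\ge j.\tag{A2}$$

The reply to $x_j$ is the integer index $i\le j$ with the largest value $\phi(x_j,i)$, with ties broken by the least index. We must check that this reply is admissible and that it does not depend on $v_{j+1},\dots,v_M$.

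*Case 1.* $Q^{2/3}<33$. Take $M=k$, $\Omega=[1,M]$ and
$$\phi(z,i)=2\varepsilon-\gamma\langle z,v_i\rangle .$$
There are only $k$ nodes, so Assumption 2 holds. By (A2), the reply is an exact maximizer, and it involves only $v_1,\dots,v_j$. Finally, $f(z^*)=0$ and $f(x_M)\ge2\varepsilon$.

*Case 2.* $Q^{2/3}\ge33$, so that $\sqrt k\ge33$. Take
$$q=\lfloor Q^{2/3}/33\rfloor,\qquad r=\lfloor k/4\rfloor,\qquad M=2qr+1 .$$
Then $kQ^{2/3}/264\le M\le qk\le k^{3/2}$. Define
$$C=\Big\{\tfrac R{\sqrt M}\textstyle\sum_ip_iv_i\ \Big|\ 1\ge p_1\ge\dots\ge p_M\ge0\Big\},$$
$$D(z)=\frac L{34}\operatorname{dist}(z,C)^2,\qquad W(z)=\frac\varepsilon8+D(z).$$
On $\Omega=[0,M]$ put
$$\phi(z,0)=17D(z),\qquad\phi(z,i)=\tfrac{15}8\varepsilon-\gamma\langle z,v_i\rangle+c_iW(z)\quad(1\le i\le M).\tag{A3}$$
Since $C$ is convex, these functions are convex and have $L$-Lipschitz gradients. Since $z^*\in C$, we have $f(z^*)\le0$.

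We next verify Assumption 2. Let the projection of $z$ onto $C$ have coefficients $p_i$, and let $h$ be $z$ minus this projection. With $b_i=-\gamma\langle z,v_i\rangle$,
$$b_{i+1}-b_i=2\varepsilon(p_i-p_{i+1})+\gamma\langle h,v_i-v_{i+1}\rangle.\tag{A4}$$
At an exceptional position, one of these two terms is at least $W/(2q)$ in absolute value.

The first terms are nonnegative and sum to at most $2\varepsilon$, while $W\ge\varepsilon/8$. So they account for at most $32q\le k/8$ positions.

The squares of the second terms sum to at most $4\gamma^2\|h\|^2$, while $W^2\ge\varepsilon L\|h\|^2/68$. So they account for at most
$$\frac{1088\,\gamma^2q^2}{\varepsilon L}=\frac{4352\,Mq^2}{Q^2}\le\frac{4352\,k}{33^3}<\frac k8$$
positions. Hence $E\le k/4$. By Proposition 1, and allowing for the nodes $0$ and $1$, there are at most $3k/4+2\le k$ left local maximizers.

Now consider the reply to $x_j$. Setting $p_j,\dots,p_M$ to zero maps $C$ into itself and, by (A2), does not increase the distance from $x_j$. The projection of $x_j$ therefore lies in the face $\{p_j=\dots=p_M=0\}$. So $D(x_j)$ and $\nabla D(x_j)$ depend only on $x_j$ and $v_1,\dots,v_{j-1}$. Hence the reply does not depend on $v_{j+1},\dots,v_M$.

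By (A2) and (A3),
$$\tfrac{15}8\varepsilon\le\phi(x_j,i)\le2\varepsilon+D(x_j)\qquad\forall i\ge j.\tag{A5}$$
If $D(x_j)>\varepsilon/8$, then $\phi(x_j,0)$ exceeds all these values, and the reply is an exact maximizer. If $D(x_j)\le\varepsilon/8$, they all lie within $\varepsilon/4$ of $\phi(x_j,j)$, and the reply is $(\varepsilon/4)$-active. Thus the reply is admissible. By (A5), $f(x_M)\ge15\varepsilon/8>\varepsilon$.

In both cases we may take $G=\gamma+3LR$; in Case 2 this uses $0\in C$. Then $GR/\varepsilon=2\sqrt M+3Q^2\le5k^{3/2}$, and the proof is complete. □
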